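\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\tF}{\tilde{\mathsf{F}}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Limits of Spatial Smoothing in Adaptively Blocked Particle Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blocked particle filters avoid the curse of dimensionality at the cost of a bias near the block borders. Bertoli and Bishop (2014) proposed to spread this bias over the field by changing the partition in time. This work determines how small the resulting error can be made. Let $\lambda_G(k)$ be the least $\lambda$ for which a graph $G$ has a random partition, into blocks of at most $k$ sites, that cuts each edge with probability at most $\lambda$. On every connected graph of bounded degree we construct a model in which, with $N$ particles, some site has time-averaged error at least $c\lambda_G(C\log N)$. The bound concerns the bootstrap proposal with independent resampling across blocks. It allows blocks of any size, and any choice of partitions and weights that sees the current particles only through their likelihoods. For sufficiently weak interactions and likelihoods bounded above and below, a short cycle of partitions attains the bound up to the two constants. Over this class of models, the optimal error at the worst site is therefore of order $(\log N)^{-1/d}$ on large $d$-dimensional tori, $1/\log\log N$ on large binary trees, and constant on large expanders. On the same trees the optimal spatial mean error is of order $1/\log N$, so spatial uniformity can be exponentially costly. We also show that the rate at which the bias bound of Bertoli and Bishop decays away from the borders is optimal, to leading order as the interaction vanishes.
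\end{abstract}

\section{Introduction}

A particle filter represents the conditional law of a hidden state by $N$ weighted samples. When the state is a large random field the weights degenerate, unless $N$ is exponential in the number of sites \cite{BLB,SBBA}. Rebeschini and van Handel \cite{RvH} showed that this can be avoided in weakly interacting fields by partitioning the sites into blocks, and weighting and resampling each block separately. Their error bound does not depend on the size of the field, but it does not tend to zero at the block borders. On a $d$-dimensional lattice its spatial average is of order $(\log N)^{-1/d}$; see \cite[Corollary 2.5 and Section 2.3.2]{RvH}.

\subsection{Background: The Motivating Paper}

Bertoli and Bishop \cite{BB} let the partition change with time, so that no site need stay on a border. For a cycle of $m$ partitions they bound the time-averaged bias at a site $v$ by a multiple of
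\begin{equation}\label{eq:BB}
\vartheta_m(v)=\frac1m\sum_{j}e^{-\beta d(v,\partial K_j(v))},\qquad \beta=-\frac1{2r}\log\big(18\Delta^2(1-\varepsilon^{2\Delta})\big).
\end{equation}
Here $K_j(v)$ is the block of $v$ in the $j$th partition, and $r,\Delta,\varepsilon$ are the model parameters of Section 2. They observe that this bound can be made spatially uniform on a torus. They suggest that sufficiently many well-chosen partitions will smooth the error on a general graph, and that adapting the partitions online may bring further gains. A second paper \cite{BB2} computes the weights of each block from an enlarged region, and claims a bias exponentially small in the enlargement at every site.

Later work on blocked filters includes partitions chosen from the particles \cite{MGSK}, parameter learning \cite{NI} and twisted resampling \cite{Ning}. The error bounds known to us, including those of \cite{RvH2}, are upper bounds. The collapse results of \cite{BLB,SBBA} concern a single block with the usual weights. They leave open what can be gained by choosing the blocks and the weights adaptively.

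\subsection{Contribution}

This work shows that spatial smoothing is limited by one property of the graph, namely how rarely each edge can be cut by a random partition into blocks of about $\log N$ sites.

Theorem \ref{thm:lower} is the lower bound. It holds on every connected graph of bounded degree, for a model that we construct and for every observation sequence. It covers arbitrary schedules, arbitrarily large blocks, blocks adapted to the effective sample size, tempered weights, and the enlarged weights of \cite{BB2}. Theorem \ref{thm:pairs} measures the error on pairs of adjacent sites instead. It then allows any dependence of the blocks and weights on the particles, and any model satisfying three nondegeneracy conditions. Theorem \ref{thm:upper} shows that under weak interactions the cyclic algorithm of \cite{BB} attains these bounds, up to constants that include the one multiplying $\log N$. Theorem \ref{thm:bias} is a site-by-site converse to \eqref{eq:BB}.

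The graph property involved is Dvo\v{r}\'ak's fractional fragility \cite{Dv}. Its behaviour on trees is due to Dvo\v{r}\'ak and Sereni \cite{DS}, and its relation to Property A to Sako and Elek \cite{Sako,Elek}. What is new here is that it governs the filtering error.

The upper bounds have to be proved afresh. The variance bound in \cite{BB} is stated without proof, and the bias bound there uses an inequality, \cite[Lemma 3]{BB}, that fails for $a=b$ and $x>1$. The bounds in \cite{RvH} concern a fixed partition, and their mixing condition depends on the number of neighbours of a block, which on trees grows with the block size. Our proofs combine the computation tree of \cite{RvH} with disagreement percolation \cite{vdBM}.

\subsection{Paper Organization}

Sections 2 and 3 describe the models and the algorithms. Section 4 states the results, and Section 5 discusses what they mean for spatial smoothing. Sections 6, 7 and 8 prove the lower bounds, the bias bounds and the matching upper bound.

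\section{Problem Setup}

We use the setting of \cite{RvH,BB}. Let $G=(V,E)$ be a finite connected graph with at least two sites and with graph distance $d$. Fix an integer $r\ge1$, put $N(v)=\{u:d(u,v)\le r\}$, and let $\Delta\geq2$ be an upper bound on all $|N(v)|$. Then $G$ has degrees at most $\Delta$, and a ball of radius $jr$ has at most $\Delta^j$ sites.

The hidden chain $(X_n)$ and the observations $(Y_n)$ take values in products $\prod_v\mathbb X^v$ and $\prod_v\mathbb Y^v$ of Polish spaces. Their densities with respect to product measures $\psi$ and $\varphi$ are
$$
p(x,z)=\prod_{v}p^v(x,z^v),\qquad g(x,y)=\prod_v g^v(x^v,y^v),
$$
where $p^v(x,z^v)$ depends on $x$ only through $x^{N(v)}$. For $\varepsilon,\kappa\in(0,1)$, the class $\mathcal M(\varepsilon,\kappa)$ consists of the models on $G$ with
$$
\varepsilon\le p^v\le\varepsilon^{-1},\qquad \kappa\le g^v\le\kappa^{-1}\qquad(v\in V).
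$$
Upper bounds will assume the weak interaction condition
\begin{equation}\label{eq:mix}
\theta\triangleq2\Delta^2q\le\tfrac12,\qquad\text{where } q\triangleq1-\varepsilon^2 .
\end{equation}
This is implied by the condition $1-\varepsilon^{2\Delta}<1/(18\Delta^2)$ of \cite{BB}.

The initial state $X_0=x_0$ and the observation sequence are arbitrary and fixed, so $\bP$ and $\bE$ refer only to the randomness of the algorithm. The filter is $\pi_0=\delta_{x_0}$, $\pi_n=\mathsf C_n\mathsf P\pi_{n-1}$, where $\mathsf P$ applies the transition kernel and $\mathsf C_n$ reweights by $g(\cdot,Y_n)$. We write $\nu_n^v$ for the probability measure proportional to $g^v(z,Y_n^v)\psi^v(dz)$ when $n\ge1$, and put $\nu_0^v=\delta_{x_0^v}$. For $J\subseteq V$ define
$$
\|\rho-\rho'\|_J=\sup_f|\rho(f)-\rho'(f)|,\qquad \tn{\rho-\rho'}_J=\sup_f\bE\big[|\rho(f)-\rho'(f)|^2\big]^{1/2},
$$
where $f$ ranges over measurable functions of $x^J$ with $|f|\le1$.

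A partition of $V$ \emph{cuts} an edge if it puts the endpoints in different blocks. For $t>0$, consider partitions whose blocks have at most $\lceil t\rceil$ sites, and define
$$
\lambda_G(t)=\min_{\text{random }\cK}\ \max_{e\in E}\ \bP(\cK\text{ cuts }e),\qquad
\bar\lambda_G(t)=\min_{\cK}\frac{|\{e\in E:\cK\text{ cuts }e\}|}{|E|}.
$$
Both vanish if $|V|\le\lceil t\rceil$. For an integer $k<|V|$,
\begin{equation}\label{eq:floor}
\lambda_G(k)\ge\bar\lambda_G(k)\ge\frac1{\Delta k}.
\end{equation}
Indeed, a partition has $b\ge\max(2,|V|/k)$ blocks, so it cuts at least $b-1\ge|V|/(2k)$ edges, and $|E|\le\Delta|V|/2$.

\section{Adaptively Blocked Particle Filtering}

Fix $N\ge2$ and set $\hat\pi_0=\delta_{x_0}$. At each time $n\ge1$ the algorithm does the following.
\begin{enumerate}
\item Draw ancestors $\hat x(1),\dots,\hat x(N)$ independently from $\hat\pi_{n-1}$. Then draw $x_n(i)\sim\mathsf P\delta_{\hat x(i)}$ independently.
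\item Choose a partition $\cK_n$ of $V$ and, for each $K\in\cK_n$, a probability vector $(w_n^K(i))_{i\le N}$.
\item Set $\hat\pi_n=\bigotimes_{K\in\cK_n}\sum_i w_n^K(i)\,\delta_{x_n^K(i)}$.
\end{enumerate}
Let $\cF_n$ be generated by an independent random seed and the particles $x_s(i)$ with $s\le n$. A \emph{rule} is any $\cF_n$-measurable way of performing the second step. It may use the model and the entire observation sequence, and its blocks may be large or disconnected. A rule is \emph{likelihood-driven} if its choice at time $n$ is determined by $\cF_{n-1}$ and the array
$$
\big(g^u(x_n^u(i),Y_n^u)\big)_{u\in V,\ i\le N}.
$$
The filters of \cite{RvH,BB,BB2} are all likelihood-driven.

A \emph{schedule} is a deterministic sequence $(\cK_n)$, used with the standard weights $w_n^K(i)\propto\prod_{u\in K}g^u(x_n^u(i),Y_n^u)$. This is the algorithm of \cite{BB}. Its ideal version is
$$
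\tilde\pi_0=\delta_{x_0},\qquad \tilde\pi_n=\tF_n\tilde\pi_{n-1},\qquad\tF_n=\mathsf C_n\mathsf B(\cK_n)\mathsf P,
$$
where $\mathsf B(\cK)$ replaces a measure by the product of its block marginals. We write $K_n(v)$ for the block of $\cK_n$ containing $v$.

A \emph{window} $W$ is a finite nonempty set of consecutive positive times. The errors of interest are
$$
e_n(J)=\tn{\pi_n-\hat\pi_n}_J,\qquad e_W(J)=\frac1{|W|}\sum_{n\in W}e_n(J).
$$

\section{The Main Results}

\begin{theorem}[Bounding the Error from Below]\label{thm:lower}
Let $\varepsilon,\kappa\in(0,1)$. There are a model in $\mathcal M(\varepsilon,\kappa)$ with finite state spaces, and a constant $c>0$ depending only on $\Delta,\varepsilon,\kappa$, with the following property. Let $N\geq2$ and $k=\lceil16(1-\kappa)^{-2}\log N\rceil$. For every initial state, every observation sequence, every likelihood-driven rule, and every window with $|W|\ge2$ and $\min W\ge2$,
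$$
\max_{v\in V}e_W(v)\ge c\,\lambda_G(k),\qquad \frac1{|V|}\sum_{v\in V}e_W(v)\ge c\,\bar\lambda_G(k).
$$
\end{theorem}

Some restriction on the rule is needed for single-site errors. With singleton blocks and a finite alphabet, unrestricted weights can reproduce a marginal of $\pi_n$ exactly once every letter appears among the particles.

For pairs of sites no restriction on the rule is needed, and no special model. Let $\gamma,\gamma'\in(0,1]$ and $L=\lceil20\gamma^{-2}\log\Delta\rceil$. Consider the following conditions at time $n$.
\begin{itemize}
\item[(A1)] For each $v$ there is $f^v:\mathbb X^v\to[-1,1]$ with $\pi_n(f^v)\ge\sup_x(\mathsf P\delta_x)(f^v)+2\gamma$.
\item[(A2)] Each $\mathbb X^v$ splits into at most $4L$ measurable cells, each of $\pi_n$-mass at most $1/(2L)$.
\item[(A3)] For each edge $uv$ there are $f:\mathbb X^u\to[-1,1]$ and $f':\mathbb X^v\to[-1,1]$ with $|\Cov_{\pi_n}(f,f')|\ge\gamma'$.
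\end{itemize}
Condition (A1) says that the current observation is more informative than the previous state. Condition (A2) is automatic if the measures $\psi^v$ have no atoms. Condition (A3) says that neighbours are correlated. The model of Theorem \ref{thm:lower} satisfies all three.

\begin{theorem}[Arbitrary Rules]\label{thm:pairs}
Suppose that a model satisfies (A1)--(A3) at all times of a window $W$. Let $N\geq 2$ and $k=\lceil4\gamma^{-2}\log N\rceil$. Then every rule satisfies
$$
\max_{uv\in E}e_W(\{u,v\})\ge c\,\lambda_G(k),\qquad\frac1{|E|}\sum_{uv\in E}e_W(\{u,v\})\ge c\,\bar\lambda_G(k),
$$
where $c>0$ depends only on $\Delta,\gamma,\gamma'$.
\end{theorem}

\begin{theorem}[Attaining the Bound]\label{thm:upper}
Assume \eqref{eq:mix}. There are $c,C>0$, depending only on $\Delta,\varepsilon,\kappa$, such that the following holds for $N\geq2$ and $k=\lceil c\log N\rceil$. The schedules below depend only on $G$ and $k$. The bounds hold for every model in $\mathcal M(\varepsilon,\kappa)$, every initial state and every observation sequence.
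\begin{enumerate}
\item[(a)] If $|V|>k$, there is a cyclic schedule of period $m\le C\log(2k)/\lambda_G(k)$ such that $e_W(J)\le C\lambda_G(k)$ whenever $J$ is a site or an edge and $m$ divides $|W|$.
\item[(b)] If $|V|>k$, there is a fixed partition such that $|V|^{-1}\sum_ve_n(v)\le C\bar\lambda_G(k)$ for all $n$.
\item[(c)] If $|V|\le k$, the single block $V$ gives $e_n(v)\le CN^{-1/5}$ for all $n$ and $v$.
\end{enumerate}
\end{theorem}

The last result concerns the bias alone. For a schedule, put
$$
\rho_n(v)=1+\left\lceil\frac{d(v,V\setminus K_n(v))}{2r}\right\rceil,
$$
with $\rho_n(v)=\infty$ if $K_n(v)=V$.

\begin{theorem}[Bounding the Bias on Both Sides]\label{thm:bias}\leavevmode
\begin{enumerate}
\item[(a)] Under \eqref{eq:mix}, for every model in $\mathcal M(\varepsilon,\kappa)$ and every schedule,
$$
\|\pi_n-\tilde\pi_n\|_v\le\sum_{j=0}^{n-1}\theta^{\rho_{n-j}(v)+\lfloor j/2\rfloor}.
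$$
\item[(b)] Let $\varepsilon,\kappa\in(0,1)$ and $\theta_0=(1-\kappa)(1-\varepsilon)/(8\Delta^2)$. There are a model in $\mathcal M(\varepsilon,\kappa)$ and an observation sequence such that, for every schedule, every $v$ and every $n\ge2$,
$$
\|\pi_n-\tilde\pi_n\|_v\ge\theta_0^{\rho_n(v)}.
$$
\end{enumerate}
\end{theorem}

\subsection{Proof Strategy}

\subsubsection{Steps to Prove the Lower Bounds}

A rule can fail by cutting an edge, which discards a correlation. It can also fail by keeping too many sites together, since one weight vector is unlikely to serve a connected set of more than $C\log N$ sites. We turn the second fact into a construction. From any run of any rule we extract a partition with small blocks, whose additional cuts are almost all next to inaccurate sites. A filter that is accurate everywhere thus produces a random partition that rarely cuts any edge.

\subsubsection{Steps to Prove the Upper Bounds}

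The filter, the ideal blocked filter and a delayed version of the particle filter are all marginals of Gibbs measures. One comparison lemma then bounds both the bias and the variance. The local lemma converts an optimal random partition into a short cycle.

\section{Discussion on the Limits of Spatial Smoothing}

Define the optimal error at the worst site by
$$
\mathcal E_{\max}(G,N)=\sup_{\text{models}}\ \inf_{\text{rules}}\ \sup_{x_0,Y}\ \limsup_{T\to\infty}\ \max_v e_{\{1,\dots,T\}}(v),
$$
where the models range over $\mathcal M(\varepsilon,\kappa)$ and the rules are likelihood-driven. Define $\mathcal E_{\rm av}$ in the same way, with the mean over $v$ in place of the maximum. Under \eqref{eq:mix}, Theorems \ref{thm:lower} and \ref{thm:upper} give
\begin{equation}\label{eq:two}
c\,\lambda_G(C\log N)\le\mathcal E_{\max}(G,N)\le C\lambda_G(c\log N)+CN^{-1/5},
\end{equation}
and the same for $\mathcal E_{\rm av}$ with $\bar\lambda_G$.

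\begin{corollary}[Optimal Rates]\label{cor}
Assume \eqref{eq:mix}. For $N\geq C$ and $|V|\ge C\log N$, the optimal errors have the following orders. The constants depend only on $\Delta,\varepsilon,\kappa$ and, in the last row, the expansion constant.
\begin{center}
\begin{tabular}{lcc}
Graph & $\mathcal E_{\rm av}$ & $\mathcal E_{\max}$\\ \hline
Torus $(\mathbb Z/s\mathbb Z)^d$ & $(\log N)^{-1/d}$ & $(\log N)^{-1/d}$\\
Complete binary tree & $1/\log N$ & $1/\log\log N$\\
Expander & $1$ & $1$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
By \eqref{eq:two} it suffices to estimate $\lambda_G(k)$ and $\bar\lambda_G(k)$ when $|V|\ge8k$. These estimates are standard.

On the torus, a set $K$ of at most half the sites has at least $c_d|K|^{1-1/d}$ outgoing edges \cite{BL}. Hence $\bar\lambda_G(k)\ge ck^{-1/d}$. Conversely, put $b=\lfloor k^{1/d}\rfloor$, split each axis into $\lceil s/b\rceil$ arcs of length at most $b$, and translate the product partition at random. This gives $\lambda_G(k)\le2/b$.

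On the tree (compare \cite[Theorem 13]{DS}), a uniform site at depth $\ell=\lceil\log_2 2k\rceil$ lies outside the block of the root with probability at least $1/2$. One of the $\ell$ edges above it is then cut, so $\lambda_G(k)\ge1/(2\ell)$. Conversely, put $b=\lfloor\log_2(k+1)\rfloor$ and cut every $b$th level of edges. A random offset gives $\lambda_G(k)\le1/b$. The offset for which the lowest blocks have $b$ levels gives $\bar\lambda_G(k)\le8/k$, which matches \eqref{eq:floor}.

On an expander, each block has a number of outgoing edges proportional to its size.
\end{proof}

\paragraph{The price of uniformity.} In the worst case over models, switching does not improve the spatial mean beyond the constants in \eqref{eq:two}, since Theorem \ref{thm:upper}(b) uses a fixed partition. Switching can only redistribute the error. On tori it does so at no cost in the rate. On binary trees, mean error $\eta$ needs $\log N$ of order $1/\eta$, whereas error $\eta$ at every site needs $\log N=\exp(\Theta(1/\eta))$.

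\paragraph{Which fields can be smoothed.} For a family of graphs with a common $\Delta$, \eqref{eq:two} shows that $\sup_G\mathcal E_{\max}(G,N)\to0$ if and only if $\sup_G\lambda_G(k)\to0$. In bounded degree it does not matter whether one cuts edges or deletes vertices. The condition is therefore fractional fragility with respect to component size \cite{Dv,DS}, which is equivalent to Property A of the disjoint union of the family \cite{Sako,Elek}. Likewise $\sup_G\mathcal E_{\rm av}(G,N)\to0$ if and only if the family is hyperfinite.

\paragraph{The number of partitions.} In the model of Theorem \ref{thm:lower}, a schedule of period $m$ that cuts any edge has long-run error at least $c/m$ at some site, by \eqref{eq:cut} below. Among such schedules, the period in Theorem \ref{thm:upper}(a) is thus optimal up to a factor $O(\log 2k)$.

\paragraph{The bias bound of \cite{BB}.} By Theorem \ref{thm:bias}, for a schedule of period $m$, the worst-case bias at $v$ averaged over a period starting at a time $n\geq2$ lies between
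$$
\frac1m\sum_{j=1}^m\theta_0^{\rho_j(v)}\qquad\text{and}\qquad\frac4m\sum_{j=1}^m\theta^{\rho_j(v)}.
$$
The distance to the border in \eqref{eq:BB} equals $\max\{d(v,V\setminus K_j(v))-r,0\}$. So the form of \eqref{eq:BB} is correct, and for fixed $\Delta,\kappa$ the best decay rate is $\frac1{2r}\log\frac1{1-\varepsilon}+O(1)$, as in \eqref{eq:BB}. The discussion in \cite[Section 5]{BB} goes further, and replaces the average of the exponentials by the exponential of the average distance. This is not valid. On a ring with $r=1$, cycled through the $b$ rotations of a partition into arcs of length $b$, the average distance is of order $b$ but the bias is at least $\theta_0^2/b$.

\paragraph{Enlarged blocks.} Theorem \ref{thm:lower} applies to the filter of \cite{BB2}. Moreover, in the model of Section \ref{sec:model} the ideal enlarged filter with singleton blocks has a single-site bias of at least $\delta^3>0$, whatever the enlargement. So \cite[Theorem 4 and Corollary 1]{BB2} do not hold as stated.

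\paragraph{Scope.} The lower bounds use the bootstrap proposal and the product form of $\hat\pi_n$. They say nothing about other proposals, about resampling that is coupled across blocks, or about combining several filters.

\section{Proof of the Lower Bounds}

\begin{proposition}[Refining the Partition]\label{prop:refine}
Suppose that (A1) and (A2) hold at time $n$, and let $k=\lceil4\gamma^{-2}\log N\rceil$. For every rule there is a random partition $\cK_n^*$, with blocks of at most $k$ sites, such that each edge $uv$ satisfies
$$
\bP(\cK_n^*\text{ cuts }uv)\le\phi_n(uv)+\Delta^{-3k},\qquad
\phi_n(uv)\triangleq\bP(\cK_n\text{ cuts }uv)+(\gamma^{-1}+8L^2)\big(e_n(u)+e_n(v)\big).
$$
\end{proposition}

\begin{proof}
Put $a^u=\sup_x(\mathsf P\delta_x)(f^u)$. Call a site $u$ \emph{good} if $\hat\pi_n(f^u)\ge a^u+\gamma$ and every weight of its block is at most $1/L$. By (A1) and Markov's inequality, the first requirement fails with probability at most $e_n(u)/\gamma$. If the second fails, then some cell in (A2) has $\hat\pi_n$-mass above $1/L$, which exceeds its $\pi_n$-mass by at least $1/(2L)$. This has probability at most $4L\cdot2L\,e_n(u)$.

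Keep an edge if its endpoints are good and lie in the same block of $\cK_n$. Then $uv$ is discarded with probability at most $\phi_n(uv)$. Let $\cK_n^*$ consist of the components of the graph of kept edges, with each component of more than $k$ sites broken into singletons. It remains to show that the component of a given site $v$ has more than $k$ sites with probability at most $\Delta^{-3k}$.

Such a component consists of good sites in a single block $K$. It contains a connected set $J\ni v$ of exactly $k$ sites. Define the scores
$$
s_J(i)=\frac1k\sum_{u\in J}\big(f^u(x_n^u(i))-a^u\big).
$$
Goodness gives $\sum_iw_n^K(i)s_J(i)\ge\gamma$ and $\max_iw_n^K(i)\le1/L$. Hence $N\ge L$, and the $L$ largest scores have average at least $\gamma$. So there are a connected $k$-set $J\ni v$ and a set $S$ of $L$ indices with
\begin{equation}\label{eq:witness}
\frac1{kL}\sum_{i\in S}\sum_{u\in J}\big(f^u(x_n^u(i))-a^u\big)\ge\gamma .
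\end{equation}
This event no longer refers to the partition or the weights chosen at time $n$.

Fix $J$ and $S$, and condition on the ancestors. The $kL$ summands are then independent. Each has nonpositive mean and lies in an interval of length $2$. By Hoeffding's inequality, \eqref{eq:witness} has probability at most $e^{-\gamma^2kL/2}$. There are at most $N^L\le e^{\gamma^2kL/4}$ choices of $S$. There are at most $\Delta^{2k}$ choices of $J$, since each is the range of a walk of $2(k-1)$ steps from $v$. The total probability is at most $\Delta^{2k}e^{-\gamma^2kL/4}\le\Delta^{-3k}$, by the choice of $L$.
\end{proof}

Suppose that (A1) and (A2) hold throughout a window $W$, and let $\phi_W$ be the average of $\phi_n$ over $W$. The partition $\cK_n^*$, with $n$ uniform in $W$, is a random partition into blocks of at most $k$ sites. If $|V|>k$, then $\Delta^{-3k}\le1/(2\Delta k)\le\bar\lambda_G(k)/2$ by \eqref{eq:floor}. Therefore
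\begin{equation}\label{eq:phi}
\max_{e\in E}\phi_W(e)\ge\tfrac12\lambda_G(k),\qquad\frac1{|E|}\sum_{e\in E}\phi_W(e)\ge\tfrac12\bar\lambda_G(k).
\end{equation}
If $|V|\le k$ these inequalities are trivial. It remains to bound the probability of a cut by the error.

\subsection{Proof of Theorem \ref{thm:pairs}}

If $\cK_n$ cuts $uv$, the functions in (A3) are independent under $\hat\pi_n$. On that event,
$$
\gamma'\le|(\pi_n-\hat\pi_n)(ff')|+|(\pi_n-\hat\pi_n)(f)|+|(\pi_n-\hat\pi_n)(f')|.
$$
Thus $\gamma'\,\bP(\cK_n\text{ cuts }uv)\le3e_n(\{u,v\})$, and so $\phi_W(uv)\le(3/\gamma'+2/\gamma+16L^2)\,e_W(\{u,v\})$. Now apply \eqref{eq:phi}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:model}

Put $h=1-\kappa$, $\gamma=h/2$ and $\delta=(1-\varepsilon)/(2\Delta)$, and let $L$ be as in (A2). All reference measures are uniform. A \emph{sign with mean $t$} is a $\{\pm1\}$-valued variable with density $z\mapsto1+tz$.

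Every site $v$ carries a sign $Z^v$ and a label $U^v\in\{1,\dots,2L\}$. Orient each edge arbitrarily. An edge $e$ from $v$ to $u$ adds three signs $A^e,B^e,C^e$ to the state at $v$, and one sign $D^e$ to the state at $u$. Given $X_n$, all coordinates of $X_{n+1}$ are independent, with the following laws:
\begin{itemize}
\item $Z^v_{n+1}$, $U^v_{n+1}$ and $A^e_{n+1}$ are uniform;
\item $B^e_{n+1}$ and $D^e_{n+1}$ have mean $\delta A^e_n$;
\item $C^e_{n+1}$ has mean $\delta B^e_nD^e_n$.
\end{itemize}
The observation $Y^v_n$ is a sign with mean $hZ_n^v$. At most $2\Delta$ signs at a site are not uniform, so $\varepsilon\le(1-\delta)^{2\Delta}\le p^v\le(1+\delta)^{2\Delta}\le\varepsilon^{-1}$. Also $\kappa\le g^v\le2-\kappa\le\kappa^{-1}$.

The observations involve only the $Z$ coordinates, so the others keep their prior law under the filter. For $n\ge2$,
$$
\pi_n(Z^v)=hY_n^v,\qquad\pi_n(B^e)=\pi_n(D^e)=0,\qquad\pi_n(B^eD^e)=\delta^2,\qquad\pi_{n+1}(C^e)=\delta^3 .
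$$
Hence (A1) holds with $f^v=Y_n^vZ^v$, (A2) holds with the level sets of $U^v$, and (A3) holds with $\gamma'=\delta^2$. The value of $k$ in Proposition \ref{prop:refine} is the one in the theorem.

Now take a likelihood-driven rule. Its partition and weights at time $n+1$ are determined by $\cF_n$ and the $Z$ coordinates of the new particles. Given all of these, the $C^e$ coordinate of each new particle has mean $\delta\hat\pi_n(B^eD^e)$. The weights sum to one, so
$$
\bE[\hat\pi_{n+1}(C^e)\mid\cF_n]=\delta\,\hat\pi_n(B^eD^e).
$$
If $\cK_n$ cuts $e$, then $|\hat\pi_n(B^eD^e)|=|\hat\pi_n(B^e)\hat\pi_n(D^e)|\le|\hat\pi_n(B^e)|$. On that event,
$$
\delta^3\le\big|\bE[(\pi_{n+1}-\hat\pi_{n+1})(C^e)\mid\cF_n]\big|+\delta\,|(\pi_n-\hat\pi_n)(B^e)|.
$$
Taking expectations gives, for $n\ge2$ and $e$ oriented from $v$ to $u$,
\begin{equation}\label{eq:cut}
\delta^3\,\bP(\cK_n\text{ cuts }e)\le e_{n+1}(v)+\delta\,e_n(v).
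\end{equation}
Let $W'$ be $W$ without its last time, so that $|W'|\ge|W|/2$. By \eqref{eq:cut}, $\phi_{W'}(uv)\le C(e_W(u)+e_W(v))$, where $C$ depends only on $\Delta,\varepsilon,\kappa$. Apply \eqref{eq:phi} to $W'$. For the spatial mean, use also that degrees are at most $\Delta$ and $|E|\ge|V|/2$. \qed

\section{Proof of the Bias Bounds}

Let $\nu$ be a product of finitely many probability measures, whose coordinates we call variables. A \emph{factor} $a$ is a positive bounded function $\Phi_a$ of a specified set of variables, together with a number $q_a\in[0,1)$ such that $\inf\Phi_a\ge(1-q_a)\sup\Phi_a$. For a finite family $\cA$ of factors, write
$$
\langle f\rangle_\cA=\frac{\nu(f\prod_{a\in\cA}\Phi_a)}{\nu(\prod_{a\in\cA}\Phi_a)}.
$$
The next lemma is disagreement percolation \cite{vdBM} in a random-cluster representation \cite{ES}. We include its proof.

\begin{lemma}[Removing Factors]\label{lem:perc}
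Let $\cA'\subseteq\cA$, and let $f$ depend on a set $I$ of variables, with $|f|\le1$. Then
$$
|\langle f\rangle_\cA-\langle f\rangle_{\cA'}|\le2\sum q_{a_1}\cdots q_{a_\ell}.
$$
The sum is over chains of $\ell\geq1$ distinct factors in which $a_1$ involves a variable of $I$, consecutive factors share a variable, and $a_\ell$ is the only factor outside $\cA'$.
\end{lemma}

\begin{proof}
Scale the factors so that $\sup\Phi_a=1$. In each of the two systems, given the variables $x$, declare each factor $a$ independently \emph{closed} with probability $(1-q_a)/\Phi_a(x)$, and \emph{open} otherwise. In the second system, regard the factors outside $\cA'$ as closed. Whatever is known about the states of other factors, $a$ is open with conditional probability at most $q_a$. Given the states of some factors, the law of $x$ is proportional to
$$
\nu(dx)\prod_{a\text{ revealed and open}}(\Phi_a(x)-1+q_a)\prod_{a\text{ unrevealed}}\Phi_a(x).
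$$

Take independent uniform variables $\xi_a$ on $[0,1]$, and call $a$ \emph{marked} if $\xi_a\le q_a$. Reveal factors one at a time in both systems. In each system, $a$ is open if $\xi_a$ is below its conditional probability of being open given the states revealed so far. Open factors are therefore marked. First reveal all of $\cA\setminus\cA'$. Then continue as long as some unrevealed factor shares a variable with a revealed marked factor, revealing such a factor at each step.

At the end, let $S$ be the set of variables of the revealed marked factors. Revealed open factors involve only $S$. Unrevealed factors avoid $S$ and belong to both systems. So the variables outside $S$ have the same conditional law in the two systems, and the difference of expectations is at most $2\bP(S\cap I\ne\emptyset)$. If $S$ meets $I$, then a chain of marked factors joins $I$ to $\cA\setminus\cA'$, and a shortest such chain has the stated form. A union bound completes the proof.
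\end{proof}

\paragraph{The two systems.} The filter $\pi_n$ is the time-$n$ marginal of the following system. There is a variable $(s,u)$ with law $\nu_s^u$ for each $0\le s\le n$ and $u\in V$. For $s\ge1$ there is a factor $(s,u)$, equal to $p^u(x_{s-1},x_s^u)$. Each of these transition factors has $q_a=q$.

For the blocked filter, write $p^K=\prod_{u\in K}p^u$ and $\nu_s^K=\bigotimes_{u\in K}\nu_s^u$. For any probability measure $\mu$, the measure $\tF_s\mu$ is a product over $K\in\cK_s$, with marginals
\begin{equation}\label{eq:rec}
(\tF_s\mu)^K(dz)\propto\mu\big(p^K(\cdot,z)\big)\,\nu_s^K(dz).
\end{equation}
Unrolling this recursion gives the computation tree of \cite{RvH}, here with changing partitions. Put $\cK_0=\{V\}$. The root has level $n$ and is labelled $K_n(v)$. A node of level $s\ge1$ has one child of level $s-1$ for each block of $\cK_{s-1}$, labelled by that block. A node of level $s$ with label $K$ carries, for each $u\in K$, its own variable with law $\nu_s^u$. If $s\ge1$ it also carries, for each $u\in K$, the factor $p^u$. The second argument of this factor is the node's variable at $u$, and the first is assembled from the variables of its children.

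By \eqref{eq:rec} and induction, the root variables have the law of $\tilde\pi_n$ on $K_n(v)$. Each factor involves at most $\Delta+1$ variables, and each variable occurs in at most $\Delta+1$ factors. So a factor shares a variable with at most $\Delta(\Delta+1)\le2\Delta^2$ others.

\paragraph{Walks.} A \emph{walk} of length $\ell$ is a sequence $(j_1,u_1),\dots,(j_\ell,u_\ell)$ in $\mathbb Z\times V$ with $j_1=0$ and steps of two kinds. Either $j_{i+1}=j_i$ and $d(u_i,u_{i+1})\le2r$, or $|j_{i+1}-j_i|=1$ and $d(u_i,u_{i+1})\le r$. The step relation is symmetric, and there are at most $\Delta^2+2\Delta\le2\Delta^2$ choices for each step.

\begin{proposition}\label{prop:walk}
For every model in $\mathcal M(\varepsilon,\kappa)$, every schedule, and $v\in J\subseteq K_n(v)$,
$$
\|\pi_n-\tilde\pi_n\|_J\le4\sum q^\ell\,\mathbf 1\{0\le j_\ell<n,\ u_\ell\notin K_{n-j_\ell}(v)\},
$$
where the sum is over walks of all lengths $\ell$ with $u_1\in J$.
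\end{proposition}

\begin{proof}
In the system for $\pi_n$, let $\cA'$ consist of the factors $(s,u)$ with $u\in K_s(v)$. In the tree, let $t_n,\dots,t_0$ be the branch from the root labelled $K_n(v),\dots,K_0(v)$. Identify the root variable at $u$ with $(n,u)$. For $s<n$, identify the variable at $u$ among the children of $t_{s+1}$ with $(s,u)$. The factors carried by the branch then form a copy of $\cA'$. Apply Lemma \ref{lem:perc} twice, to compare each system with $\cA'$.

In both systems a chain begins at a factor $(n,u_1)$ with $u_1\in J$. It stays in $\cA'$ until its last factor. In the first system this last factor is some $(s,u)$ with $u\notin K_s(v)$. In the tree it is the factor at a site $u$ of a child of some $t_{s+1}$ other than $t_s$, so again $u\notin K_s(v)$. In either case, recording $(n-s,u)$ for each factor maps the chains injectively to walks counted in the sum.
\end{proof}

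\subsection{Proof of Theorem \ref{thm:bias}(a)}

A walk from $v$ with $j_\ell=j\geq0$ has at least $j$ steps of the second kind. Hence $d(v,u_\ell)\le2r(\ell-1)-rj$. If $u_\ell\notin K_{n-j}(v)$, this forces $\ell\ge\ell_j\triangleq\rho_{n-j}(v)+\lfloor j/2\rfloor$. In Proposition \ref{prop:walk}, these walks contribute at most
$$
4\sum_{\ell\ge\ell_j}(2\Delta^2)^{\ell-1}q^\ell\le\frac{4}{\Delta^2}\theta^{\ell_j}\le\theta^{\ell_j}.
$$
Now sum over $j$. \qed

\subsection{Proof of Theorem \ref{thm:bias}(b)}

Put $h=1-\kappa$ and $\tau=h(1-\varepsilon)/(4\Delta^2)=2\theta_0$. Each site $u$ carries three signs $A^u,B^u,C^u$, and $Y^u$ is a sign with mean $hB^u$. Define
$$
Q_u(A)=\sum_{w\in N(u)}A^w+\sum_{\{w,w'\}\subseteq N(u),\ w\ne w'}A^wA^{w'},\qquad\text{so that }|Q_u|\le\Delta^2 .
$$
Given $X_{n-1}$, the signs at time $n$ are independent. The sign $A_n^u$ is uniform, $B_n^u$ has mean $(e^{\tau Q_u(A_{n-1})}-1)/h$, and $C_n^u$ has mean $\tau\sum_{w\in N(u)}A_{n-1}^w$. Both means are at most $(1-\varepsilon)/2$ in absolute value, so the model lies in $\mathcal M(\varepsilon,\kappa)$. Take all observations equal to $1$.

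For $K\subseteq V$, let $\langle\cdot\rangle_K$ denote expectation in the Ising model on $\{\pm1\}^V$ with weight $\exp(\tau\sum_{u\in K}Q_u)$. For $n\ge2$, the $A$ coordinates are independent and uniform under both $\pi_{n-1}$ and $\tilde\pi_{n-1}$. Integrating out $B_n^u$ turns the likelihood at $u$ into $e^{\tau Q_u}$. With $K=K_n(v)$, this gives
\begin{equation}\label{eq:ising}
\pi_n(C^v)-\tilde\pi_n(C^v)=\tau\sum_{w\in N(v)}\big(\langle A^w\rangle_V-\langle A^w\rangle_K\big).
\end{equation}
We use two classical facts about Ising models with nonnegative pair couplings and fields \cite[Chapter 3]{FV}. By Griffiths' second inequality, the mean of a spin is nondecreasing in each coupling and field. By the FKG inequality, increasing functions are nonnegatively correlated, and their conditional means are increasing in the conditioned spins. The first fact shows that every term in \eqref{eq:ising} is nonnegative.

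Assume $K\ne V$, since otherwise there is nothing to prove. Let $v=v_0,\dots,v_R$ be a shortest path from $v$ to $V\setminus K$, and put $\ell=\lceil R/2r\rceil-1=\rho_n(v)-2$. For $0\le i\le\ell$, let $w_i=v_{\min\{(2i+1)r,R\}}$. Then $w_0\in N(v)$ and $w_\ell\in N(v_R)$. For $1\le i\le\ell$, both $w_{i-1}$ and $w_i$ lie in $N(v_{2ir})$, and $v_{2ir}\in K$. So $w_0$ and $w_\ell$ are joined by a path of at most $\ell$ couplings of the model $\langle\cdot\rangle_K$.

The term $A^{w_\ell}$ occurs in $Q_{v_R}$, which that model omits. Let $\Cov_t$ denote covariance after a field $t$ at $w_\ell$ has been added to it. By Griffiths' inequality,
$$
\langle A^{w_0}\rangle_V-\langle A^{w_0}\rangle_K\ge\int_0^\tau\Cov_t(A^{w_0},A^{w_\ell})\,dt .
$$
Take a shortest path of couplings from $w_0$ to $w_\ell$, with spins $\sigma_0,\dots,\sigma_{\ell'}$, where $\ell'\le\ell$. Condition on all other spins. By FKG and the law of total covariance, $\Cov_t$ is at least the mean of the conditional covariance.

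A shortest path has no chords, so conditionally its spins form a Markov chain. The couplings and fields acting on any one spin sum to at most $\tau\Delta^2\le1/4$. Summing out the later spins of the chain adds a field no larger in absolute value than the next coupling. Hence $\sigma_0$ has variance at least $1-\tanh^2(1/4)\ge1/2$. Also, the mean of $\sigma_{i+1}$ given $\sigma_i$ is $\tanh(\tau_i\sigma_i+b_i)$, with $\tau_i\ge\tau$ and $\tau_i+|b_i|\le1/4$. This is an affine function of $\sigma_i\in\{\pm1\}$ with slope at least $\tau/\cosh^2(1/4)\ge\tau/2$.

The conditional covariance is therefore at least $\frac12(\tau/2)^\ell$. So \eqref{eq:ising} is at least $\frac12\tau^2(\tau/2)^\ell\ge\theta_0^{\ell+2}$. \qed

\section{Proof of the Matching Upper Bound}

Throughout this section the model lies in $\mathcal M(\varepsilon,\kappa)$, condition \eqref{eq:mix} holds, and the schedule has blocks of at most $k$ sites. Put $\bar\pi_s=\tF_s\hat\pi_{s-1}$ for $s\geq1$, and $\bar\pi_0=\delta_{x_0}$.

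\begin{lemma}[Bounding the One-Step Sampling Error]\label{lem:one}
If $|J|\le k\Delta$, then $\tn{\hat\pi_s-\bar\pi_s}_J\le\zeta\triangleq8(k\Delta)^2\kappa^{-4k}/\sqrt N$.
\end{lemma}

\begin{proof}
Condition on $\cF_{s-1}$, so that the particles $x(i)=x_s(i)$ are independent and identically distributed. Let $f$ depend on $x^J$, with $|f|\le1$, and let $K_1,\dots,K_b$ be the blocks meeting $J$. Thus $b\le k\Delta$. Scale the likelihood of $K_j$ to a function $G_j$ with values in $[1,M]$, where $M=\kappa^{-2k}$, and put $S_j=\sum_iG_j(x(i))\ge N$. Let $\hat\eta_j$ and $\eta_j$ be the marginals of $\hat\pi_s$ and $\bar\pi_s$ on $K_j$.

Every weight is at most $M/N$. So replacing one particle changes each $\hat\eta_j$ by at most $2M/N$ in norm, and changes $\hat\pi_s(f)$ by at most $2bM/N$. By the Efron--Stein inequality, $\hat\pi_s(f)$ has variance at most $2b^2M^2/N$.

To bound its mean, let $f_j$ be $f$ integrated against $\hat\eta_l$ for $l<j$ and against $\eta_l$ for $l>j$. Put $\Psi_j=(f_j-\eta_j(f_j))/S_j$. Telescoping gives
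$$
\hat\pi_s(f)-\bar\pi_s(f)=\sum_{j=1}^b\sum_{i=1}^NG_j(x(i))\,\Psi_j(x(i)).
$$
Let $\Psi_j^{(i)}$ be the function $\Psi_j$ computed with $x(i)$ replaced by an independent copy. Then
$$
\sup|\Psi_j-\Psi_j^{(i)}|\le\frac{4bM}{N^2}+\frac{2M}{N^2}\le\frac{6bM}{N^2}.
$$
The function $\Psi_j^{(i)}$ is independent of $x(i)$ and has $\eta_j$-mean zero. As $\eta_j$ is the law of $x^{K_j}(i)$ reweighted by $G_j$, we get $\bE[G_j(x(i))\Psi_j^{(i)}(x(i))]=0$. The mean of $\hat\pi_s(f)-\bar\pi_s(f)$ is thus at most $6b^2M^2/N$ in absolute value. Adding the standard deviation proves the lemma.
\end{proof}

\begin{proposition}[Bounding the Variance]\label{prop:var}
If $J$ is contained in a block of $\cK_n$, then
$$
\tn{\hat\pi_n-\tilde\pi_n}_J\le152\,|J|\,(k\Delta)^3(\varepsilon\kappa)^{-4k}/\sqrt N .
$$
\end{proposition}

\begin{proof}
As in \cite{RvH}, we let the dynamics smooth the sampling error before comparing. Put $\mu_0=\delta_{x_0}$ and $\mu_s=\tF_s\bar\pi_{s-1}$. For $K\in\cK_s$, the function $p^K(\cdot,z)$ takes values in $[\varepsilon^k,\varepsilon^{-k}]$ and depends on at most $k\Delta$ sites. By \eqref{eq:rec},
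$$
\|\bar\pi_s-\mu_s\|_K\le2\varepsilon^{-k}\int\big|(\hat\pi_{s-1}-\bar\pi_{s-1})(p^K(\cdot,z))\big|\,\nu_s^K(dz).
$$
Minkowski's inequality and Lemma \ref{lem:one} give
\begin{equation}\label{eq:tv}
\bE\big[\|\bar\pi_s-\mu_s\|_K^2\big]^{1/2}\le2\varepsilon^{-2k}\zeta .
\end{equation}
Again by \eqref{eq:rec},
$$
\mu_s^K(dz)\propto H_s^K(z)\,\mu_{s-1}\big(p^K(\cdot,z)\big)\,\nu_s^K(dz),\qquad H_s^K(z)\triangleq\frac{\bar\pi_{s-1}(p^K(\cdot,z))}{\mu_{s-1}(p^K(\cdot,z))}.
$$
For each realisation of the particles, $\mu_n$ is therefore given by the computation tree of $\tilde\pi_n$ with one extra factor $H_s^K$ at every node of level $s\geq1$ and label $K$.

Both $\bar\pi_{s-1}$ and $\mu_{s-1}$ are products over $\cK_{s-1}$. Hence
$$
1-\frac{\inf H_s^K}{\sup H_s^K}\le2\sup|H_s^K-1|\le2\varepsilon^{-2k}\sum_{K'}\|\bar\pi_{s-1}-\mu_{s-1}\|_{K'},
$$
where $K'$ ranges over the at most $k\Delta$ blocks of $\cK_{s-1}$ within distance $r$ of $K$. By \eqref{eq:tv}, the right side has $L^2$ norm at most $4k\Delta\varepsilon^{-4k}\zeta$.

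Use Lemma \ref{lem:perc} to remove all the extra factors. Each chain consists of $\ell\ge0$ transition factors followed by one extra factor. Each variable occurs in at most one extra factor, so there are at most $|J|(2\Delta^2)^\ell$ such chains. The set of chains is deterministic, and only the last $q_a$ of a chain is random. Minkowski's inequality gives
$$
\tn{\mu_n-\tilde\pi_n}_J\le2|J|\sum_{\ell\ge0}\theta^\ell\cdot4k\Delta\varepsilon^{-4k}\zeta\le16|J|k\Delta\varepsilon^{-4k}\zeta .
$$
Adding the bounds of Lemma \ref{lem:one} and \eqref{eq:tv} at time $n$ yields at most $19|J|k\Delta\varepsilon^{-4k}\zeta$, as claimed.
\end{proof}

\begin{lemma}[A Short Cycle]\label{lem:cycle}
Let $k<|V|$ and $\lambda=\lambda_G(k)$. There are $m\le C\lambda^{-1}\log2k$ partitions, with blocks of at most $k$ sites, such that each edge is cut by at most $16\lambda m$ of them. Here $C$ depends only on $\Delta$.
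\end{lemma}

\begin{proof}
Suppose that a random partition has blocks of at most $k$ sites and cuts each edge with probability at most $\alpha$. Suppose also that each site can share a block with at most $Q$ sites, itself included. We round it in the manner of Kleinberg and Tardos \cite{KT}. Give each set $F\subseteq V$ an independent exponential clock of rate $\bP(F\text{ is a block})$, and assign each site to the first set containing it whose clock rings. The resulting blocks have at most $k$ sites.

An edge is cut only if the first set to ring among those meeting it contains just one endpoint. Such sets have total rate at most $2\alpha$, and all sets meeting the edge have total rate at least $1$. So the edge is cut with probability at most $2\alpha$.

Take $m=\lceil2\alpha^{-1}\log(9Q\Delta)\rceil$ independent copies. By Chernoff's bound, a given edge is cut more than $4\alpha m$ times with probability at most $e^{-2\alpha m/3}\le1/(9Q\Delta)$. This event depends only on the clocks of sets meeting the edge. It is therefore mutually independent of the corresponding events for all but $2Q\Delta$ edges. As $e(2Q\Delta+1)\le9Q\Delta$, the Lov\'asz local lemma \cite{AS} gives an outcome in which none of these events occurs.

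Apply this first to a random partition attaining $\lambda$. We may split its blocks into connected components without cutting further edges, so $Q\le\Delta^k$. By \eqref{eq:floor} we obtain $m_1\le Ck^2$ partitions. Apply it again to a uniform choice among these, with $\alpha=4\lambda$ and $Q\le km_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Take $c=1/(16\log(1/(\varepsilon\kappa)))$ and $k=\lceil c\log N\rceil$. For $|J|\le2$, the bound in Proposition \ref{prop:var} is at most $Ck^3N^{-1/4}$. After enlarging $C$, this is at most both $CN^{-1/5}$ and $C/k$. Part (c) follows, since a single block has no bias. When $|V|>k$, \eqref{eq:floor} shows that the variance term is at most $C\bar\lambda_G(k)\le C\lambda_G(k)$. It remains to bound the bias.

Let $\chi_s(u)$ be the indicator that the ball of radius $2r$ about $u$ is not contained in one block of $\cK_s$. If a walk starts at $v$ or at a neighbour of $v$, and ends outside $K_s(v)$, then $\chi_s(u_i)=1$ for some $i$. Extend the schedule periodically to all integer times. For $J$ a site, or an edge not cut by $\cK_n$, Proposition \ref{prop:walk} gives
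\begin{equation}\label{eq:chi}
\|\pi_n-\tilde\pi_n\|_J\le4\sum_{\text{walks with }u_1\in J}q^\ell\sum_{i=1}^\ell\chi_{n-j_\ell}(u_i).
\end{equation}

For (a), cycle through the partitions of Lemma \ref{lem:cycle}. A ball of radius $2r$ is connected and contains at most $\Delta^3$ edges. So the average of $\chi_s(u)$ over any period is at most $16\Delta^3\lambda_G(k)$. The average over $W$ of the right side of \eqref{eq:chi} is then at most
$$
64|J|\Delta^3\lambda_G(k)\sum_{\ell\ge1}\ell\,\theta^\ell\le256\Delta^3\lambda_G(k).
$$
If $J$ is an edge, it is cut at a fraction at most $16\lambda_G(k)$ of the times, and at those times $e_n(J)\le2$. This proves (a).

For (b), use a partition attaining $\bar\lambda_G(k)$, so that $\chi_s=\chi$ does not depend on $s$. Each cut edge lies in at most $\Delta^2$ balls of radius $2r$, so $\sum_u\chi(u)\le\Delta^3\bar\lambda_G(k)|V|$. Sum \eqref{eq:chi} over $J=\{v\}$, $v\in V$. By the symmetry of the step relation, at most $(2\Delta^2)^{\ell-1}$ walks of length $\ell$ have a prescribed $i$th site. Therefore
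$$
\sum_v\|\pi_n-\tilde\pi_n\|_v\le4\sum_{\ell\ge1}\ell\,\theta^\ell\sum_u\chi(u)\le8\Delta^3\bar\lambda_G(k)|V|,
$$
which proves (b). \qed

\end{document}
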